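# Is the Stop-Gradient Required for Unsupervised Adversarial Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised Adversarial Training with online targets (UAT-OT) is motivated as a way to minimize a smoothness loss on unlabeled data. It also makes two choices that look like implementation details: gradients are stopped at the clean prediction, and the attack is aimed at the predicted label. We show that these choices decide whether unlabeled data helps at all. We analyze the training dynamics of a linear classifier in the Gaussian model of Schmidt et al. With both choices, one label and $O(\sqrt d)$ unlabeled examples give exponentially small robust error, and the classifier has asymptotically the same direction as the fully supervised one. If either choice is dropped, training becomes a true descent on the loss and needs $\tilde\Omega(\sqrt d)$ labels, however much unlabeled data is added and whenever training is stopped. With fewer labels, it fits the labeled set while its accuracy on *unperturbed* test points falls to chance.

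## 1 Introduction

Robust classification can need far more samples than standard classification [2], but the extra samples need not be labeled [1, 3, 4]. Uesato et al. [1] proposed two ways to use them. With *fixed targets* (UAT-FT), a base classifier labels the unlabeled examples once. With *online targets* (UAT-OT), the prediction on a perturbed input is pulled towards the current prediction on the clean input. Their theorem covers an averaging analogue of the first method. The second is justified by the observation that robust error is at most natural error plus a smoothness term that involves no labels.

Two notes in their appendix suggest that this justification is incomplete. When they differentiated through the target and used no fixed targets, the network predicted uniformly on the unlabeled set, fit the labeled set, and was near chance on clean test images [1, App. A.2]. They also found that attacking the predicted hard label worked better than maximizing the KL divergence from a random start [1, App. A.1]. If the method worked by minimizing smoothness, one would expect neither choice to matter much.

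We ask how many labels each of the four resulting variants needs. In the setting below, the answer is one label for the variant of [1]. For each of the other three it is, up to logarithmic factors, at least as many as supervised learning needs.

**Contributions.** **(i)** In Section 3.1, we observe that three of the four variants are gradient flows. In particular, the stop-gradient has no effect under a random-start attack. **(ii)** Theorem 1 shows that the remaining variant matches the supervised oracle from a single label, with a sample size within a logarithmic factor of optimal. **(iii)** Theorem 2 shows that gradient flow fails for a whole class of smoothness losses, at every stopping time. It reproduces all three symptoms reported in [1].

## 2 Related Work

**Unlabeled data for adversarial robustness.** The closest results are the Gaussian-model guarantees of Uesato et al. [1] and Carmon et al. [3], which average pseudo-labeled examples. Zhai et al. [4] use a spectral estimator, and Deng et al. [5] allow out-of-domain data. These works analyze estimators built for the model, whereas we analyze the training procedure itself. The KL smoothness loss comes from VAT [6] and TRADES [7], and Gowal et al. [8] compare inner attacks for it empirically. We know of no earlier label complexity bound, upper or lower, for its training dynamics.

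**Self-training and adversarial training.** Wei et al. [9] analyze minimizers of consistency objectives under an expansion assumption. Our results concern which classifier training reaches. Oymak and Gulcu [10] and Frei et al. [11] study iterated self-training for natural accuracy, using averaging and weight-normalized gradient descent respectively. Chen et al. [12] analyze supervised linear adversarial training on mixtures. That an $\ell_\infty$ attack acts on a linear model through $\|w\|_1$ is classical [13], and the optimal robust classifier for a known mean is its soft-thresholding [14].

**Stop-gradients.** Their role in preventing collapse is well known in self-supervised representation learning [15, 16, 17], and Shen et al. [18] study the stationary points and convergence of stop-gradient objectives. The idea that a stop-gradient can prevent collapse is therefore not ours. We add a polynomial separation in label complexity, and its dependence on the attack.

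## 3 Training with Online Targets

**Notation.** We have $n$ labeled examples indexed by $\mathcal S$ and $m$ unlabeled examples indexed by $\mathcal U$. The model is $p_w(1|x)=\phi(\langle w,x\rangle)$, where $\phi(f)=1/(1+e^{-f})$. We write
$$f_i=\langle w,x_i\rangle,\qquad r=\varepsilon\|w\|_1,\qquad s_i\in\partial|f_i|,\qquad \xi\in\partial\|w\|_1 .$$
Thus $s_i$ and $\xi$ are signs, taking any value in $[-1,1]$ at zero. An $\ell_\infty$ perturbation of size $\varepsilon$ can move a logit anywhere in $[f-r,f+r]$. With $\ell(f)=\log(1+e^f)$, the divergence between the predictions at logits $f$ and $f'$ is
$$\mathrm{KL}(f,f')=\ell(f')-\ell(f)-\phi(f)(f'-f).$$
Unmarked norms are Euclidean, and $\mathrm{soft}(v)_j=\mathrm{sign}(v_j)(|v_j|-\varepsilon)_+$.

### 3.1 Four variants

**Attacks.** The *hard-label* attack moves towards the decision boundary, so that $f'=f-sr$. It maximizes the KL exactly, because for $\tau\ge0$
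$$\mathrm{KL}(\tau,\tau\pm r)=\int_0^r(r-\varrho)\,\phi'(\tau\pm\varrho)\,d\varrho \tag{1}$$
and $\phi'(\tau-\varrho)\ge\phi'(\tau+\varrho)$. The *random-start* attack runs projected gradient ascent on the KL to convergence from a symmetric random perturbation. It keeps moving the logit in its initial direction, so $f'=f\pm r$ with equal probability. We average the update over this sign.

**Strategy 1: hard-label attack with a stop-gradient.** This is UAT-OT as implemented in [1]. Only $f'$ is differentiated, so example $i$ contributes the update
$$U_i=g(|f_i|,r)\,(s_ix_i-\varepsilon\xi),\qquad g(\tau,r)=\phi(\tau)-\phi(\tau-r). \tag{2}$$

**Strategy 2: the other three variants.** Without the stop-gradient, the update is the negative gradient of a penalty $\Psi(|f_i|,r)$:
$$U_i=-\partial_\tau\Psi(|f_i|,r)\,s_ix_i-\partial_r\Psi(|f_i|,r)\,\varepsilon\xi. \tag{3}$$
For the hard-label attack, $\Psi(\tau,r)=\mathrm{KL}(\tau,\tau-r)$. For the random-start attack, $\Psi$ is the average of $\mathrm{KL}(\tau,\tau\pm r)$. The stop-gradient removes the term $\partial_f\mathrm{KL}=-\phi'(f)(f'-f)$, which has mean zero when $f'=f\pm r$. Hence the random-start attack gives (3) with or without the stop-gradient.

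**Overall training.** As in [1], we add the adversarial cross-entropy on labeled data and weight decay. We train in continuous time from $w(0)=0$:
$$\dot w=\frac1n\sum_{i\in\mathcal S}\phi(r-y_if_i)(y_ix_i-\varepsilon\xi)+\frac\lambda m\sum_{i\in\mathcal U}U_i-\kappa w. \tag{4}$$
A solution is an absolutely continuous curve satisfying (4) almost everywhere for some choice of the signs. Solutions exist by the standard theory of differential inclusions [19], and our results hold for all of them.

The *supervised oracle* uses $U_i=\phi(r-y_if_i)(y_ix_i-\varepsilon\xi)$. UAT-FT does the same with $y_i$ replaced by $\mathrm{sign}\langle u,x_i\rangle$. Here and below,
$$u=\frac1n\sum_{i\in\mathcal S}y_ix_i,\qquad v=\frac1m\sum_{i\in\mathcal U}y_ix_i .$$

### 3.2 Theoretical model

**Definition 1** (Gaussian model [2])**.** The label $y$ is uniform on $\{\pm1\}$, and given $y$ the input is $x\sim\mathcal N(y\theta,\sigma^2I_d)$.

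With $\Phi$ the normal distribution function, the natural and robust errors of $w$ are
$$\mathrm{err}_{\rm nat}(w)=\Phi\Big(-\frac{\langle w,\theta\rangle}{\sigma\|w\|}\Big),\qquad \mathrm{err}_{\rm adv}(w)=\Phi\Big(-\frac{\langle w,\theta\rangle-\varepsilon\|w\|_1}{\sigma\|w\|}\Big).$$
Both are taken to be $1/2$ at $w=0$.

We fix any $\varepsilon\in(0,\frac14]$ and $\lambda,\kappa>0$, and let $d\to\infty$. We assume $\|\theta\|^2=(1+o(1))d$ and $\|\theta\|_\infty\le\log d$, which covers $\theta\in\{\pm1\}^d$ and a typical $\theta\sim\mathcal N(0,I)$. For a sufficiently large absolute constant $K$, we also assume
$$\sigma\le\frac{d^{1/4}}{\log^Kd},\qquad 1\le n\le\frac{\sigma^2}{\log^Kd},\qquad 3\varepsilon^2\sigma^2\le m\le d^{10}. \tag{A}$$

In this regime the labeled mean $u$ has natural error $o(1)$, even when $n=1$. However, for $\theta\sim\mathcal N(0,I)$, every learner given at most $\varepsilon^2\sigma^2/(8\log d)$ labeled examples has expected robust error at least $\frac12(1-\frac1d)$ [2]. So the labeled set alone is too small, and the requirement on $m$ is optimal up to a factor $O(\log d)$.

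**Theorem 1.** *Assume (A). With probability $1-o(1)$, every solution of (4) with the update (2) satisfies, uniformly over $t\ge(\log^Kd)/d$,*
$$\Big\|\frac{w(t)}{\|w(t)\|}-\frac{\mathrm{soft}(v)}{\|\mathrm{soft}(v)\|}\Big\|=o(1),\qquad \mathrm{err}_{\rm adv}(w(t))\le e^{-\sqrt d}.$$
*The same holds for the supervised oracle and for UAT-FT.*

If $m/\sigma^2\to\infty$, this direction tends to that of the optimal robust classifier $\mathrm{soft}(\theta)$. The averaging estimators of [1, 3] do not in general have this property.

The negative result uses only that a smoothness loss is quadratic in small perturbations.

**Definition 2** (Admissible penalty)**.** A $C^1$ function $\Psi$ on $[0,\infty)^2$ is *admissible* if $\Psi(\tau,0)=0$, $\partial_r\Psi\ge0$, and there are $\beta,C>0$ such that for all $\tau\ge0$ and $r\le1$,
$$|\partial_\tau\Psi|\le Cr^2,\qquad \partial_r\Psi\le Cr,\qquad |\partial_r\Psi-2\beta r|\le Cr(\tau+r).$$

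By (1), both KL penalties are admissible with $\beta=1/8$. The reverse KL, the squared difference of probabilities and the squared difference of logits are also admissible, under either attack.

**Theorem 2.** *Fix an admissible $\Psi$ and assume (A), where the upper bound on $m$ may be dropped. There is a time $t_1=o(1)$ such that, with probability $1-o(1)$, every solution of (4) with the update (3) satisfies the following, uniformly in $t$.*

1. *For all $t\ge0$, $\mathrm{err}_{\rm adv}(w(t))\ge\frac12-o(1)$.*
2. *For all $t\ge t_1$, $\mathrm{err}_{\rm nat}(w(t))=\frac12\pm o(1)$, while the robust error on the labeled set is $o(1)$.*
3. *For all $t\le t_1$, predictions on the unlabeled set are nearly uniform: $\frac1m\sum_{\mathcal U}|f_i|=o(1)$.*

At the largest permitted $\sigma$, the theorems separate one label from $\sqrt d/\mathrm{polylog}(d)$ labels, with the same data distribution and hyperparameters. The proofs are in Appendices B and C.

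The mechanism is visible for small logits. There $g\approx r/4$, and (2) averages to
$$\frac r4\Big(\frac1m\sum_{\mathcal U}s_ix_i-\varepsilon\xi\Big).$$
The first term is the pseudo-labeled mean of [1], and it makes the useful part of $w$ grow exponentially. In (3), the coefficient of $x_i$ is only $O(r^2)$. To leading order, what remains is a squared $\ell_1$ penalty. It drives the model to fit the labeled set using a few coordinates on which the noise happens to be large.

## 4 Conclusion

In the Gaussian model, minimizing the smoothness loss does not explain why online targets work. Descent on that loss keeps it small throughout and destroys natural accuracy. The stop-gradient and the hard-label attack together turn the update into self-training, which is as effective as having the labels.

Our results concern two classes, linear models and continuous time from zero initialization. They do not account for the partial gains that VAT achieves with deep networks in [1]. Also, (A) is stronger by a polylogarithmic factor than the condition $\sigma\le d^{1/4}/32$ of [1], and it makes all pseudo-labels on the sample correct. We leave open the extension of Theorem 1 to a constant fraction of wrong pseudo-labels.

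## Overview

Appendix A collects the concentration bounds. Appendices B and C prove Theorems 1 and 2.

## A Preliminaries

The updates (2) and (3) are invariant under $x_i\mapsto-x_i$. We therefore replace each $x_i$ by $y_ix_i$, so that $y_i=1$ and $x_i=\theta+\sigma z_i$ with independent $z_i\sim\mathcal N(0,I)$. Put $\zeta_i=x_i-u$ for $i\in\mathcal S$ and $\zeta_i=x_i-v$ for $i\in\mathcal U$. Each $\zeta_i$ is a centered spherical Gaussian of variance at most $\sigma^2$, independent of $(u,v)$.

There are two small parameters:
$$\omega=\sqrt n/\sigma\in[\sigma^{-1},\ \log^{-K/2}d],\qquad \nu=\sigma^2/\sqrt d\le\log^{-2K}d .$$
Multiplicative constants $c,C$ may depend on $\varepsilon,\lambda,\kappa,\Psi$. We write $X\lesssim Y$ or $X\le\tilde O(Y)$ if $X\le(\log d)^{C'}Y$ for large $d$, with an absolute exponent $C'$ that does not depend on $K$. We choose $K$ last, so any quantity $\lesssim\omega^{1/4}$ or $\lesssim\nu$ is smaller than each of the finitely many other powers of $1/\log d$ that occur.

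Each lemma in this appendix holds with probability $1-o(1)$, and we work on these events afterwards. Theorem 2 uses only Lemmas 1(a,b), 3 and 4, which need no upper bound on $m$.

**Lemma 1.**

(a) $\|u\|^2=(1+o(1))d/\omega^2$ and $\|u\|_\infty\lesssim1/\omega$. For all $i\in\mathcal S$, $\langle x_i,u\rangle=(1+o(1))d/\omega^2$ and $\langle x_i,\theta\rangle\le2d$.

(b) $\frac1m\sum_{\mathcal U}\langle w,x_i\rangle^2\le Cd\|w\|^2$ for all $w$.

(c) $\|v\|^2=(1+\sigma^2/m+o(1))d$ and $\|v\|_\infty\lesssim1$. Both $\langle v,\theta\rangle$ and $\langle v,u\rangle$ equal $(1+o(1))d$. For all $i$, $\|x_i\|\le2\sigma\sqrt d$ and $\langle x_i,u\rangle>0$.

(d) $\langle\mathrm{soft}(v),\theta\rangle\ge(\frac34-o(1))d$ and $\langle\mathrm{soft}(v),u\rangle\ge0$. The set $J=\{j:|v_j|\ge\varepsilon,\ \mathrm{sign}(v_j)u_j\ge1/\omega\}$ has size $\gtrsim d$.

*Proof.* The vectors $u\sim\mathcal N(\theta,\omega^{-2}I)$ and $v\sim\mathcal N(\theta,\frac{\sigma^2}mI)$ are independent. Parts (a) and (c) follow from Gaussian and $\chi^2$ tail bounds and a union bound. In particular, $|\langle\zeta_i,u\rangle|\lesssim\sigma\sqrt d/\omega\le\nu d$. Part (b) follows from the bound $2(\sqrt m+\sqrt d)$ on the operator norm of a standard Gaussian matrix.

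For (d), $\langle\mathrm{soft}(v),\theta\rangle\ge\langle v,\theta\rangle-\varepsilon\|\theta\|_1$, and $|\langle\mathrm{soft}(v),u-\theta\rangle|\lesssim\sqrt d/\omega=o(d)$. By (c), $\gtrsim d$ coordinates have $|v_j|\ge\varepsilon$. Given $v$, each of these lies in $J$ independently with probability at least $\Phi(-2)$. ∎

**Lemma 2.** For all $i$, all $A,B\ge0$, and all $G:\mathbb R^2\to\mathbb R$ with $G(0,0)=0$ that are $A$-Lipschitz in the first argument and $B$-Lipschitz in the second,
$$\Big|\sum_jG(u_j,v_j)\zeta_{ij}\Big|\lesssim\sigma\sqrt d\,(A/\omega+B).$$

*Proof.* Condition on $(u,v)$. Rescale the arguments by $\|u\|_\infty$ and $\|v\|_\infty$, and divide $G$ by $A\|u\|_\infty+B\|v\|_\infty$. This gives a 1-Lipschitz function on $[-1,1]^2$ that vanishes at the origin. This class has log covering number at most $C/\delta^2$ at scale $\delta$ in the sup norm [20, Ch. 5]. Dudley's integral, truncated at $\delta=d^{-1/2}$, bounds the expected supremum by $C\sigma(\delta d+\sqrt d\log(1/\delta))\lesssim\sigma\sqrt d$. The supremum is a $C\sqrt d$-Lipschitz function of $\zeta_i$, so Gaussian concentration and a union bound over $i$ finish the proof. ∎

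Let $L(w)=\frac1n\sum_{\mathcal S}\ell(r-f_i)+\frac\kappa2\|w\|^2$ be the labeled objective, which is convex. For a fixed $\tau_0>0$, let $\pi(w)$ be the fraction of $i\in\mathcal U$ with $|f_i|\le\tau_0$.

**Lemma 3.** Fix a radius $R\lesssim\omega$.

(a) $\sigma\|w\|\lesssim L(w)+\|w\|_1/\omega$ for all $w$.

(b) $\frac1m\sum_{\mathcal U}|\langle w,x_i\rangle|\lesssim\sigma\|w\|+\|w\|_1$ for all $w$.

(c) $\pi(w)\ge c/(1+\sigma\|w\|)-\tilde O(\omega)$ whenever $\|w\|_1\le R$.

*Proof.* Take a group of $N$ examples and a fixed 1-Lipschitz function $\psi$. Symmetrization and contraction [20, Chs. 4–5] give, for $Z\sim\mathcal N(0,1)$,
$$\mathbb E\sup_{\|w\|_1\le R}\Big|\frac1N\sum_i\psi(\sigma\langle w,z_i\rangle)-\mathbb E\psi(\sigma\|w\|Z)\Big|\le CR\sigma\sqrt{\frac{\log d}N}.$$
By Markov's inequality, the supremum is $\lesssim R\sigma/\sqrt N$. If $\psi$ is positively homogeneous, this extends to all $w$ with $\|w\|_1$ in place of $R$. We also have $|\langle w,\theta\rangle|\le\|w\|_1\log d$.

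For (a), take $\psi(f)=(-f)_+$ on $\mathcal S$ and use $\ell(r-f)\ge(-f)_+$. For (b) and (c), take $\psi(f)=|f|$ and $\psi(f)=(\tau_0/2-|f|)_+$ on $\mathcal U$, and use $\sigma/\sqrt m\le C$. ∎

**Lemma 4.** Let $q=\sum_{\mathcal S}a_ix_i$ for any $\mathbf a\in\mathbb R^n$, and suppose $q+e\in\Gamma\,\partial\|w\|_1$ with $\Gamma>0$. If $k\ge n\log^2d$ and $|e_j|\le\Gamma/\log^2d$ for all but $k$ coordinates, then $|\mathrm{supp}\,w|\le20k$.

*Proof.* For a unit vector $\alpha\in\mathbb R^n$, let $N(h)=\#\{j:|\sum_i\alpha_iz_{ij}|\ge h\}$ and $Q(h)=\mathbb P(|Z|\ge h)$. Unions of two halfspaces in $\mathbb R^n$ have VC dimension $O(n)$. The relative deviation bounds [21, Thm. 5.1] give, simultaneously for all $\alpha$ and $h$,
$$N(h)\le2dQ(h)+Cn\log d,\qquad dQ(h)\le2N(h)+Cn\log d .$$

Put $\delta=1/\log^2d$ and suppose the support exceeds $20k$. Then at least $19k$ coordinates have $|q_j|\ge(1-\delta)\Gamma$, and at most $k$ have $|q_j|>(1+\delta)\Gamma$. In particular $\mathbf a\ne0$. Let $\alpha=\mathbf a/\|\mathbf a\|$ and $H=\Gamma/(\sigma\|\mathbf a\|)$. Since $|\theta_j\sum_ia_i|\le\sigma\|\mathbf a\|\,\omega\log d\le\delta\sigma\|\mathbf a\|$, we have $N(h_1)\ge19k$ and $N(h_2)\le k$ for
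$$h_1=((1-\delta)H-\delta)_+,\qquad h_2=(1+\delta)H+2\delta .$$
Hence $dQ(h_1)\ge9k$ and $dQ(h_2)\le3k$. The first inequality forces $H=O(\sqrt{\log d})$, so $h_2-h_1=O(\delta\sqrt{\log d})$. As $|(\log Q)'(h)|\le h+1$, we get $Q(h_1)/Q(h_2)=1+o(1)$, a contradiction. ∎

## B Proof of Theorem 1

The main difficulty is to show that no pseudo-label ever flips, although the attack direction $\xi$ depends on all the data. We compare $w$ with a flow that sees the examples only through $u$, $v$ and two scalar functions of time.

### B.1 The comparison flow

Write (4) as $\dot w=\sum_ia_i(s_ix_i-\varepsilon\xi)-\kappa w$. On $\mathcal S$ we set $a_i=\phi(r-f_i)/n$ and $s_i=1$, and on $\mathcal U$ we set $a_i=\lambda g(|f_i|,r)/m$. Define
$$a=\sum_{\mathcal S}a_i,\quad b=\sum_{\mathcal U}a_i,\qquad \dot A=a-\kappa A,\quad\dot B=b-\kappa B,\qquad T=(A+B)d,$$
with $A(0)=B(0)=0$. Using these same functions $a(t)$ and $b(t)$, let
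$$\dot{\tilde w}=au+bv-\varepsilon(a+b)\tilde\xi-\kappa\tilde w,\qquad\tilde\xi\in\partial\|\tilde w\|_1,\qquad\tilde w(0)=0 .$$
Put $\gamma=\varepsilon\|v\|/\sqrt d$. By Lemma 1(c) and (A), $\gamma\le\sqrt{1/16+1/3}+o(1)\le0.63$.

**Lemma 5.** At all times:

(a) $h:=\max_i|\langle\tilde w,\zeta_i\rangle|\lesssim\sigma\sqrt d\,(A/\omega+B)$;

(b) $0.36\,T+\gamma Bd\le\langle\tilde w,v\rangle\le CT$;

(c) $\|\tilde w-B\,\mathrm{soft}(v)\|\le2A\sqrt d/\omega$;

(d) $\langle\tilde w,u\rangle\gtrsim Ad/\omega^2$.

*Proof.* We have $\tilde w_j=G(u_j,v_j)$, where $G(p,q)$ is the solution, started at $0$, of
$$\dot G\in ap+bq-\varepsilon(a+b)\,\partial|G|-\kappa G .$$
Where one such solution exceeds another, its subgradient term is at least as large. The derivative of their gap is then at most the difference of the forcing terms $ap+bq$, minus $\kappa$ times the gap. It follows that $G$ is unique, nondecreasing in both arguments, $A$-Lipschitz in $p$ and $B$-Lipschitz in $q$. Since $G(0,0)=0$, Lemma 2 gives (a).

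Integrating the equation gives $|G-Ap-Bq|\le\varepsilon(A+B)$. So $\langle\tilde w,v\rangle$ is within $\gamma T$ of $A\langle u,v\rangle+B\|v\|^2$. Part (b) follows from $\langle u,v\rangle/d-\gamma\ge0.36$ and $\|v\|^2/d-2\gamma\ge\frac12-o(1)$.

Let $q^\circ=q-\mathrm{soft}(q)\in[-\varepsilon,\varepsilon]$. Substitution shows that $G(q^\circ,q)=B\,\mathrm{soft}(q)$. Thus $G(p,q)-B\,\mathrm{soft}(q)$ lies between $0$ and $A(p-q^\circ)$, which gives (c).

It also gives $p\,(G(p,q)-B\,\mathrm{soft}(q))\ge-2\varepsilon^2A$, because this product is nonnegative when $|p|\ge\varepsilon$. For $j\in J$, substitution shows that $\tilde w_j=A\,\mathrm{soft}(u_j)+B\,\mathrm{soft}(v_j)$. Therefore
$$\langle\tilde w,u\rangle\ge B\langle\mathrm{soft}(v),u\rangle+\frac{|J|A}{2\omega^2}-2\varepsilon^2Ad,$$
and (d) follows from Lemma 1(d). ∎

### B.2 Main Proof

Let $\Delta=w-\tilde w$ and $D=T/(100\sigma\sqrt d)$. Let $\Lambda$ be a sufficiently large absolute power of $\log d$.

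**Lemma 6.** For all $t>0$,
$$\|\Delta\|\le D,\qquad Ad\le\omega^2\Lambda,\qquad Bd\le10\log d, \tag{5}$$
and $T/3\le f_i\le CT$ for every $i\in\mathcal U$.

*Proof.* As $t\downarrow0$ with the data fixed, $b=O(t)$ and $a_i=\frac1{2n}+O(t)$ on $\mathcal S$. The forcing terms of $w$ and $\tilde w$ then differ by $O(t)$. By monotonicity of $\partial\|\cdot\|_1$, we get $\|\Delta\|=O(t^2)$, while $T\ge td/4$. So (5) holds initially. We show that on any interval $[0,t_*]$ where (5) holds, it holds with room to spare. By continuity, it then holds forever.

*Logits.* By Lemma 5(a), (5) and $1/\omega\le\sigma$,
$$h\lesssim\nu T,\qquad h=o(1),\qquad \sigma^2h^2\lesssim\nu^2\Big(\frac{(Ad)^2}{\omega^2}+(Bd)^2\Big)\lesssim\nu^2T. \tag{6}$$
We also have $|\langle\Delta,x_i\rangle|\le T/50$. By Lemma 5(c),
$$r\le\varepsilon\sqrt d\,\|w\|\le\gamma Bd+\omega\Lambda+o(T).$$
For $i\in\mathcal U$, write $f_i=\langle\tilde w,v\rangle+\langle\tilde w,\zeta_i\rangle+\langle\Delta,x_i\rangle$. Lemma 5(b) gives
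$$T/3+\gamma Bd\le f_i\le CT,\qquad f_i-r\ge T/4-\omega\Lambda. \tag{7}$$
In particular, $s_i=1$ for $t>0$.

*The bounds on $A$ and $B$.* For $i\in\mathcal S$, the same decomposition gives $f_i-r\ge\langle\tilde w,u\rangle-C\log d$. By Lemma 5(d), we can choose $\Lambda$ so that $Ad\ge\omega^2\Lambda/2$ implies $f_i-r\ge10\log d$. In that case $a\le d^{-10}<\kappa A$, so $A$ decreases. Hence $Ad\le\omega^2\Lambda/2$.

For $B$, use the identity
$$g(f,r)=(1-e^{-r})\,\phi(f)\,\phi(r-f). \tag{8}$$
If $Bd\ge9\log d$, then (7) and (8) give $b\le\lambda d^{-2}<\kappa B$. Hence $Bd\le9\log d$.

*The bound on $\Delta$.* Put $\delta_i=\langle\Delta,\zeta_i\rangle$ and $h_i=\langle\tilde w,\zeta_i\rangle$. Since all $s_i=1$, monotonicity of $\partial\|\cdot\|_1$ gives
$$\frac12\frac d{dt}\|\Delta\|^2\le\sum_ia_i\delta_i-\kappa\|\Delta\|^2 .$$
Consider either group, $\mathcal S$ or $\mathcal U$, and let $\bar f$ be its mean logit. Within the group, $f_i-\bar f=h_i+\delta_i$ and $\sum\delta_i=0$. Moreover $a_i=\psi(f_i)$ for a positive function with $|(\log\psi)'|\le1$, by (8) in the case of $\mathcal U$. Thus
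$$\sum_ia_i\delta_i=\sum_i\big(\psi(f_i)-\psi(\bar f)\big)\delta_i .$$

Suppose $\psi$ is nonincreasing over the range of the group's logits. A term is then positive only if $(h_i+\delta_i)\delta_i<0$, which forces $|\delta_i|\le h$ and $|f_i-\bar f|\le h$. So each term is at most $a_i(e^h-1)h\le2a_ih^2$. This case always applies to $\mathcal S$. By (7), it applies to $\mathcal U$ when $T\ge4\omega\Lambda$, since $g(\cdot,r)$ decreases on $[r/2,\infty)$.

If instead $T<4\omega\Lambda=o(1)$, all unlabeled logits are $o(1)$, so $a_i\le Cb/m$ on $\mathcal U$. Centering only reduces a sum of squares, so Lemma 1(b) gives
$$\sum_{\mathcal U}a_i\delta_i\le\frac{Cb}m\sum_{\mathcal U}(h+|\delta_i|)|\delta_i|\le Cb\,(h^2+d\|\Delta\|^2)\le Cb\,(h^2+T^2/\sigma^2).$$

In both cases, (6) yields $\sum_ia_i\delta_i\le o(1)\,(a+b)T/\sigma^2$. On the other hand,
$$\frac12\frac d{dt}D^2=\frac{(a+b)T}{10^4\sigma^2}-\kappa D^2 .$$
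So $e^{2\kappa t}(\|\Delta\|^2-D^2/4)$ is nonincreasing, and $\|\Delta\|\le D/2$. ∎

*Proof of Theorem 1.* By Lemma 6, $\langle w,v\rangle\ge T/3$, so $r\ge\varepsilon\langle w,v\rangle/\|v\|_\infty\gtrsim T$. Whenever $Bd\le1$, the unlabeled logits lie in $[0,C]$, and (8) gives $b\gtrsim T$. Thus
$$\dot B\gtrsim(A+B)d\qquad\text{whenever }Bd\le1. \tag{9}$$

For $t\le d^{-2}$, the crude bound $\|\dot w\|\le d$ gives $|f_i|\le1$, so $a\ge1/4$ and $A\ge t/5$. Then (9) gives $B(d^{-2})\ge d^{-4}$. From there, (9) makes $B$ grow exponentially at rate $\gtrsim d$. It reaches $1/d$ by time $\tilde O(1/d)$ and never falls below that value again.

Once $Bd\ge1$, Lemma 5(c) and (5) give
$$\|w-B\,\mathrm{soft}(v)\|\le2\omega\Lambda/\sqrt d+D=o(B\sqrt d).$$
Lemma 1(d) gives $\|\mathrm{soft}(v)\|\ge\sqrt d/2$, which proves the claim about the direction. It also gives
$$\langle w,\theta\rangle-\varepsilon\|w\|_1\ge(\tfrac34-\gamma-o(1))Bd\ge Bd/10 .$$
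Since $\|w\|\le CB\sqrt d$, the robust error is at most $e^{-cd/\sigma^2}\le e^{-\sqrt d}$.

For the oracle, the proof is the same with $s_i=1$ and $\psi(f)=\frac\lambda m\phi(r-f)$ on $\mathcal U$. This $\psi$ is always decreasing, the weights start as $\frac\lambda{2m}+O(t)$, and $b\ge c$ when $Bd\le1$. By Lemma 1(c), all pseudo-labels of UAT-FT are correct, so it coincides with the oracle. ∎

## C Proof of Theorem 2

We first show that the flow is trapped in a small $\ell_1$ ball and is sparse whenever it moves slowly. We then compare it with a flow that does not see the unlabeled data.

### C.1 Trapping and sparsity

Let $F=L+V$, where $V(w)=\frac\lambda m\sum_{\mathcal U}\Psi(|f_i|,r)$. Keep $a_i=\phi(r-f_i)/n$ on $\mathcal S$ and $a=\sum_{\mathcal S}a_i$. The flow is
$$\dot w=q+p-\Gamma\xi-\kappa w, \tag{10}$$
where
$$q=\sum_{\mathcal S}a_ix_i,\qquad p=-\frac\lambda m\sum_{\mathcal U}\partial_\tau\Psi\,s_ix_i,\qquad\Gamma=\varepsilon a+\frac{\varepsilon\lambda}m\sum_{\mathcal U}\partial_r\Psi .$$

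An absolutely continuous function has derivative zero almost everywhere on its zero set. So the chain rule holds for any choice of signs, and $\frac d{dt}F(w)=-\|\dot w\|^2$. In particular, $F\le\log2$.

When $r\le1$, Lemma 1(b) bounds the norm of the unlabeled part of (10) by $Cr\sqrt d\le Cd\|w\|$. By admissibility, we can fix $\tau_0>0$ such that $\partial_r\Psi\ge\beta r$ and $\Psi\ge\beta r^2/2$ for $\tau,r\le\tau_0$.

**Lemma 7.** For all $t>0$,
$$F(w)\lesssim\omega^2\Big(1+\frac1{td}\Big),\qquad\|w\|\lesssim\omega\sqrt{t+1/d},\qquad\|w\|_1\lesssim\omega,\qquad\pi(w)\gtrsim1 .$$

*Proof.* Let $w^*=10(\log d)\,\omega^2u/d$. By Lemma 1(a), $\|w^*\|\lesssim\omega/\sqrt d$ and $L(w^*)\lesssim\omega^2$. While $r\le1$, convexity of $L$ gives
$$\frac12\frac d{dt}\|w-w^*\|^2\le L(w^*)-L(w)+Cd\|w\|\,\|w-w^*\| .$$
By Grönwall's inequality, $\|w\|\lesssim\omega/\sqrt d$ on $[0,1/d]$. On this interval, therefore, $\|w\|_1\lesssim\omega$, the condition $r\le1$ persists, and $V\lesssim\omega^2$. Integrating the same inequality gives $\int_0^{1/d}L(w)\,dt\lesssim\omega^2/d$. As $F$ is nonincreasing, the first claim follows. The second follows from $\int_{1/d}^\infty\|\dot w\|^2dt\lesssim\omega^2$ and Cauchy–Schwarz.

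Now let $R=\omega\Lambda'$, where $\Lambda'$ is a power of $\log d$. While $\|w\|_1\le R$, Lemma 3(a) gives $\sigma\|w\|\lesssim\Lambda'$, and Lemma 3(c) then gives $\pi(w)\gtrsim1/\Lambda'$. The hidden exponents here do not depend on $\Lambda'$. If $\|w\|_1$ reached $R$, we would have
$$F(w)\ge\lambda\,\pi(w)\,\beta\varepsilon^2R^2/2\gtrsim\omega^2\Lambda' .$$
For a large enough absolute power $\Lambda'$, the bound on $\|w\|_1$ above excludes reaching $R$ before time $1/d$, and the first claim excludes it afterwards. This proves the last two claims. ∎

**Lemma 8.** There is a deterministic $t_0\le1/d$ with $t_0\gtrsim1/d$ such that $\langle w,\theta\rangle\le\varepsilon\|w\|_1$ for all $t\le t_0$.

*Proof.* For $t\le1/d$, let $M=\int_0^ta$. Since $a_i$ decreases with $f_i$, Chebyshev's sum inequality gives $\langle w,q\rangle\le a\langle w,u\rangle$. So $\frac d{dt}\|w\|\le a\|u\|+Cd\|w\|$, and hence $\|w\|\le CM\sqrt d/\omega$. It follows from (10) that
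$$\Big\|w-\int_0^tq\Big\|\le CM\sqrt d\,(1+td/\omega).$$
By Lemma 1(a),
$$\langle w,\theta\rangle\le C(\omega+td)\frac{Md}\omega,\qquad\langle w,u\rangle\ge\Big(\frac12-C(\omega+td)\Big)\frac{Md}{\omega^2}.$$
For small $td$, the second bound gives $\|w\|_1\ge\langle w,u\rangle/\|u\|_\infty\gtrsim Md/\omega$. Hence $\langle w,\theta\rangle\lesssim(\omega+td)\|w\|_1$. Take $t_0d$ to be a sufficiently large absolute power of $1/\log d$. ∎

**Lemma 9.** For almost every $t\ge t_0$, we have $\|w\|_1\gtrsim\omega$ and $|\mathrm{supp}\,w|\lesssim n+\|\dot w\|^2/\omega^2$.

*Proof.* By Jensen's inequality and Lemma 7, $\ell(-\langle w,u\rangle)\le L(w)=o(1)$. So $\langle w,u\rangle\ge1$ and $\|w\|_1\gtrsim\omega$. Consequently $\Gamma\ge\varepsilon\lambda\beta r\,\pi(w)\gtrsim\omega$.

We apply Lemma 4 with $e=p-\kappa w-\dot w$. For each of these three terms, we count the coordinates that exceed $\Gamma/(3\log^2d)$ in absolute value. For $\kappa w$ there are $\lesssim1$, since $\|w\|_1\lesssim\omega$. For $\dot w$ there are $\lesssim\|\dot w\|^2/\omega^2$.

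Suppose $p$ has $k$ such coordinates. Let $\chi$ equal $\mathrm{sign}(p)$ on them and zero elsewhere. By admissibility and Lemma 3(b),
$$k\omega\lesssim\langle p,\chi\rangle\le\frac{Cr^2}m\sum_{\mathcal U}|\langle\chi,x_i\rangle|\lesssim\omega^2(\sigma\sqrt k+k).$$
The last term is absorbed into the left side, leaving $k\lesssim\omega^2\sigma^2=n$. ∎

### C.2 A flow without unlabeled data

Let $t_1=\Lambda''/\sigma^2$, where $\Lambda''$ is an absolute power of $\log d$ to be chosen at the end of the proof. The exponents in Lemmas 7–9 do not depend on it. Note that $t_0\le t_1/2$ and $n\le1/t_1$.

Let $\hat w$ be the flow for the admissible penalty $\Psi=\beta r^2$. It is the subgradient flow of the convex function $F_0=L+\lambda\beta r^2$. Such a flow is unique and has nonincreasing speed [19, Ch. 3]. It depends only on the labeled data, and Lemmas 7–9 apply to it. Since $\frac t2\|\dot{\hat w}(t)\|^2\le F_0(\hat w(t/2))$, for almost every $t$ we have
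$$\|\dot{\hat w}(t)\|^2\lesssim\omega^2/t\quad(t\ge t_0/2),\qquad|\mathrm{supp}\,\hat w(t)|\lesssim1/t\quad(t_0\le t\le t_1). \tag{11}$$

**Lemma 10.** With probability $1-o(1)$, $|\langle\hat w(t),\theta\rangle|\lesssim\omega^2$ for all $t\in[t_0,t_1]$.

*Proof.* For each $j$, multiply the $j$th coordinate of $\theta$ and of all the data by an independent random sign. By uniqueness, $\hat w$ transforms in the same way, so $\langle\hat w,\theta\rangle$ is unchanged. We may therefore assume that the signs of the $\theta_j$ are independent and uniform. Given the labeled data, the $\theta_j$ are then independent, with variance at most $\log^2d$ and mean
$$\bar\theta_j=|\theta_j|\tanh(\omega^2|\theta_j|u_j).$$

By Lemmas 1 and 7 and (11), the following event, which is determined by the labeled data, has probability $1-o(1)$:
$$\|u\|_\infty\lesssim\frac1\omega,\qquad\sup_t\|\hat w\|_1\lesssim\omega,\qquad\|\hat w(t_0)\|+\int_{t_0}^{t_1}\|\dot{\hat w}\|\,dt\lesssim\frac\omega\sigma .$$
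On this event $\|\bar\theta\|_\infty\lesssim\omega$, so $|\langle\hat w,\bar\theta\rangle|\lesssim\omega^2$. Moreover,
$$\sup_{[t_0,t_1]}|\langle\hat w,\theta-\bar\theta\rangle|\le|\langle\hat w(t_0),\theta-\bar\theta\rangle|+\int_{t_0}^{t_1}|\langle\dot{\hat w},\theta-\bar\theta\rangle|\,dt .$$
The right side has conditional expectation $\lesssim\omega/\sigma\le\omega^2$, and Markov's inequality finishes the proof. ∎

### C.3 Main Proof

Call a vector $w^\circ$ *small* if $\|w^\circ\|_1+\sigma\|w^\circ\|\lesssim\omega$. By Lemma 7, $w(t)$ and $\hat w(t)$ are small for $t\le t_1$. By Lemma 3(b), a small vector satisfies $\frac1m\sum_{\mathcal U}|\langle w^\circ,x_i\rangle|\lesssim\omega$. This proves part 3.

Admissibility gives $|\Psi-\beta r^2|\le Cr^2(\tau+r)$, so
$$|F(w^\circ)-F_0(w^\circ)|\lesssim\omega^3\qquad\text{for small }w^\circ. \tag{12}$$
Next, (10) can be written as $\dot w\in-\partial F_0(w)+E$, where
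$$E=p-\frac{\varepsilon\lambda}m\sum_{\mathcal U}(\partial_r\Psi-2\beta r)\,\xi .$$
For $t\le t_1$ and small $w^\circ$,
$$|\langle E,w^\circ\rangle|\le\frac Cm\sum_{\mathcal U}\Big(r^2|\langle w^\circ,x_i\rangle|+r(|f_i|+r)\|w^\circ\|_1\Big)\lesssim\omega^3 .$$
Put $\Delta=w-\hat w$. Convexity of $F_0$ and (12) now give, for $t\le t_1$ and any fixed small $w^\circ$,
$$\frac12\frac d{dt}\|w-w^\circ\|^2\le F_0(w^\circ)-F(w)+\tilde O(\omega^3). \tag{13}$$
Monotonicity of $\partial F_0$ gives $\frac12\frac d{dt}\|\Delta\|^2\le\langle E,\Delta\rangle$, and so
$$\|\Delta(t)\|^2\lesssim t\omega^3\qquad(t\le t_1). \tag{14}$$

**Times $t\le t_0$.** Lemma 8 shows that the robust error is at least $1/2$.

**Times $t_0\le t\le t_1$.** Let $t'=(1-\sqrt\omega)t$. Integrate (13) over $[t',t]$ with $w^\circ=\hat w(t')$. Using (12), (14) and the monotonicity of $F$ along the flow, and then (11), we obtain
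$$F_0(w(t))\le F_0(\hat w(t'))+\tilde O(\omega^{5/2})\le F_0(\hat w(t))+\tilde O(\omega^{5/2}).$$
Write $\hat r=\varepsilon\|\hat w\|_1$ and expand $r^2=\hat r^2+2\hat r(r-\hat r)+(r-\hat r)^2$. Convexity of $L$ and of $\|\cdot\|_1$ gives, for almost every $t$,
$$F_0(w)\ge F_0(\hat w)-\langle\dot{\hat w},\Delta\rangle+\lambda\beta(r-\hat r)^2 .$$
By (11) and (14), $|\langle\dot{\hat w},\Delta\rangle|\lesssim\omega^{5/2}$. Hence $|r-\hat r|\lesssim\omega^{5/4}$.

Let $I=\mathrm{supp}\,\hat w$. Then $\|\Delta_{I^c}\|_1\le\|w\|_1-\|\hat w\|_1+\|\Delta_I\|_1$, so by (11) and (14),
$$\|\Delta\|_1\le2\sqrt{|I|}\,\|\Delta\|+|r-\hat r|/\varepsilon\lesssim\omega^{5/4}.$$
With Lemma 10, this gives $\langle w,\theta\rangle\lesssim\omega^{5/4}$. Lemma 9 gives $\varepsilon\|w\|_1\gtrsim\omega$. So $\langle w,\theta\rangle\le\varepsilon\|w\|_1$ for almost every $t\in[t_0,t_1]$, and by continuity for all such $t$. The robust error is again at least $1/2$.

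**Times $t\ge t_1$.** Let $w^\circ=w(t)$. We claim that $\|w^\circ\|\gtrsim\omega\sqrt{t_1}$, with a hidden exponent that does not depend on $\Lambda''$. We may assume $\|w^\circ\|\le\omega\sqrt{t_1}$, in which case $w^\circ$ is small.

For $t'\le t_1$ we have $F(w^\circ)\le F(w(t'))$. Integrating (13) from $0$ and using (12) gives $\|w(t')-w^\circ\|^2\le\|w^\circ\|^2+\tilde O(t_1\omega^3)$. Therefore
$$\|w(t')\|\le2\|w^\circ\|+\tilde O(\omega^{3/2}\sqrt{t_1}). \tag{15}$$
Since $\int_{t_1/2}^{t_1}\|\dot w\|^2\le F(w(t_0))\lesssim\omega^2$, Lemma 9 provides some $t'\in[t_1/2,t_1]$ with $|\mathrm{supp}\,w(t')|\lesssim1/t_1$ and $\|w(t')\|_1\gtrsim\omega$. By Cauchy–Schwarz, $\|w(t')\|\gtrsim\omega\sqrt{t_1}$, with an exponent independent of $\Lambda''$. The error term in (15) is negligible in comparison, which proves the claim.

Together with $\|w\|_1\lesssim\omega$, the claim yields
$$\frac{|\langle w(t),\theta\rangle|}{\sigma\|w(t)\|}\le\frac{(\log d)^{C'}}{\sigma\sqrt{t_1}}=\frac{(\log d)^{C'}}{\sqrt{\Lambda''}},$$
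where $C'$ does not depend on $\Lambda''$. Taking $\Lambda''=(\log d)^{2C'+2}$ makes this $o(1)$. So the natural error is $\frac12\pm o(1)$, and the robust error is at least as large. This completes part 1.

Finally, the fraction of labeled examples with $f_i\le r$ is at most $L(w)/\log2\lesssim\omega^2$, which completes part 2. ∎
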